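# On the Limits of Distance-Based Learning: A Short Proof by Cyclic Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Papakonstantinou, Xu, and Yang (2016) proved that bi-Lipschitz maps between edit spaces cannot be learned from queries, even given two bi-Lipschitz experts one of which is almost always right. We give a short, self-contained proof of their main theorem in its full range of parameters. The experts are the identity and a cyclic shift, and each concept shifts a string by an amount that depends on its distance from the queries. The bi-Lipschitz condition then takes one triangle inequality, and the anti-concentration step of the original proof is not needed. The argument also raises the lower bound on the error from order at most $\sqrt{n/\log n}$ to the optimal $\Omega(n)$.

## 1. Introduction

When instances and labels are both strings, as in machine translation, it is natural to assume that the target concept roughly preserves edit distance. Papakonstantinou, Xu, and Yang (2016), henceforth PXY, showed that this assumption does not even let a learner choose well between two experts. We show that their result follows from basic properties of cyclic shifts.

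**Why do shifts help?** Let $\sigma$ move the first letter of a string to the end, so that $\sigma(10110)=01101$. One shift costs at most two edits. On the other hand, $k$ shifts replace the first $k$ letters of a long random string by $k$ independent letters, and so move it far. Thus the identity and $\sigma^k$ are very different experts, joined by a path of small steps. A concept can agree with the identity on the learner's queries and follow this path to $\sigma^k$ as the instance moves away from them. The learner cannot tell such a concept from the identity.

**The original proof.** PXY split a string into two halves. The distance of the first half from the first halves of the queries, capped at a radius $\rho$, determines how many trailing bits of the second half are complemented. The analysis has three separate parts:

- a bound on the size of balls of radius $\rho$;
- a binomial anti-concentration estimate, showing that complementing $\rho$ bits moves a string by $\Omega(\sqrt\rho)$ on average (their Lemma 7);
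- the bi-Lipschitz condition.

The last two are deferred to a full version that we have not seen, so our comparison is with the published account. We know of no other proof.

**Earlier ideas used here.** From PXY we keep the adversary with two indistinguishable concepts, and the capped distance to the queries, which they call *beacons*. Rotation by a slowly varying amount appears in their warm-up example on an artificial cylinder. It is also a standard device in Euclidean space; see, e.g., Lemma 3.2 of Dymond & Kaluža (2025). Edit distance up to cyclic shifts was studied by Maes (1990).

Our two lemmas on edit distance are classical. The first is the diagonal monotonicity of Ukkonen (1985). The second is a subsequence count in the style of Chvátal & Sankoff (1975); see Bilardi & Schimd (2022) for sharper bounds. We prove both.

**Our Contribution.** We observe that the cylinder argument can be run in the edit space itself, with the orbits of $\sigma$ as the circles of latitude. Strings are not split into halves, and there is no radius $\rho$ to trade off. The only probabilistic estimate is that small balls contain few strings. It shows both that the beacons have little influence and that the experts are far apart.

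**Theorem 2 (informally stated).** *There are two bi-Lipschitz experts and a class of bi-Lipschitz concepts on $\{0,1\}^{2n}$ such that every learner making polynomially many queries has error $\Omega(n)$ on some target, while the optimal selector has exponentially small error.*

The formal version implies the main theorem of PXY, restated below as Theorem 1. We do not treat their companion results on Hamming spaces and on query access to the experts.

## 2. Preliminaries and notation

**Finite Metric Embeddings.** The edit distance $\mathsf{ed}(x,y)$ is the least number of insertions, deletions, and substitutions that turn $x$ into $y$. Instances and labels lie in $\mathcal X=\mathcal Y=(\{0,1\}^{2n},\mathsf{ed})$, a space of diameter $2n$. An injective map has *bi-Lipschitz constant* at most $L$ if it and its inverse are both $L$-Lipschitz. Probabilities and expectations are over a uniformly random string unless stated otherwise.

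**Learner with Expert Advice & Selector.** A *learner* knows the concept class $\mathfrak C$ and the complete description of two experts $\mathsf A_0,\mathsf A_1:\mathcal X\to\mathcal Y$. It has unlimited computing power and makes at most $q$ adaptive queries to the target $\mathsf r\in\mathfrak C$. It then outputs a *selector* $\mathsf C$, which we allow to be any function $\mathcal X\to\mathcal Y$. The generalization errors of $\mathsf C$ and of the *optimal selector* are
$$
\mathcal R_{\mathsf r}(\mathsf C)=\mathbb E\,\mathsf{ed}\big(\mathsf r(x),\mathsf C(x)\big),
\qquad
\mathcal R^{\rm opt}_{\mathsf r}=\mathbb E\min_{b\in\{0,1\}}\mathsf{ed}\big(\mathsf r(x),\mathsf A_b(x)\big).
$$

As in the proof of PXY, the bad target depends on the set of queries. Thus the learner is deterministic, or its coins are fixed before the target is chosen. The remark at the end of Section 3 shows that Theorem 1 requires this convention.

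## 3. Limits in learning low-distortion embeddings

**Theorem 1 (PXY, Theorem 1).** *Let $1\le\rho\le n$ and $q=q(n)\ge 0$ be integers, and put $\delta=(4n+4\rho)^\rho q/2^n$. There are a concept class $\mathfrak C$ and two experts, all with bi-Lipschitz constant less than $5$, such that for every learner some target $\mathsf r\in\mathfrak C$ satisfies*
$$
\mathcal R_{\mathsf r}(\mathsf C)>\frac{1-\delta}{2}\,\Omega(\sqrt\rho)
\qquad\text{and}\qquad
\mathcal R^{\rm opt}_{\mathsf r}\le\delta\rho .
$$

We prove the following stronger statement, in which $c=1/160000$.

**Theorem 2.** *For all integers $n\ge1$ and $q\ge0$ there are a concept class $\mathfrak C$ and two experts, all with bi-Lipschitz constant at most $4$, such that:*

*(i) every $\mathsf r\in\mathfrak C$ has $\mathcal R^{\rm opt}_{\mathsf r}\le 4nq/2^n$;*

*(ii) if $q\le 2^n/8$, then for every learner some target $\mathsf r\in\mathfrak C$ has $\mathcal R_{\mathsf r}(\mathsf C)>cn$.*

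Theorem 1 follows, with $c\sqrt\rho$ for $\Omega(\sqrt\rho)$. Indeed, $\delta\ge(4n+4)q/2^n$, so (i) gives $\mathcal R^{\rm opt}_{\mathsf r}\le\delta\rho$ for every target. If $\delta>1$, the required lower bound is negative and every target satisfies it. If $\delta\le1$, then $q\le2^n/8$, and (ii) gives a target with error greater than $cn\ge c\sqrt\rho$.

### 3.1. The Warm-Up: Twisting a Cylinder

Rotate each circle of a cylinder by an amount that changes slowly from circle to circle. This distorts distances little, and the opposite rotations undo it. The same holds for the orbits of a suitable permutation of any metric space.

**Lemma 3.** *Let $\sigma$ be a permutation of a metric space such that, for all points $x,y$ and all $t\in\mathbb Z$,*
$$
d(x,\sigma x)\le2
\qquad\text{and}\qquad
d(\sigma^tx,\sigma^ty)\le2\,d(x,y). \tag{1}
$$
*Let $w$ be an integer-valued $1$-Lipschitz function with $w(\sigma x)=w(x)$ for all $x$. Then $x\mapsto\sigma^{w(x)}x$ is a bijection with bi-Lipschitz constant at most $4$.*

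*Proof.* The triangle inequality through $\sigma^{w(x)}y$ gives
$$
d\big(\sigma^{w(x)}x,\sigma^{w(y)}y\big)\le 2\,d(x,y)+2\,|w(x)-w(y)|\le4\,d(x,y).
$$
Since $w$ is constant on orbits, $x\mapsto\sigma^{-w(x)}x$ is the inverse map, and the same bound applies to it. □

### 3.2. What Is Needed from Edit Spaces?

**Lemma 4.** *Deleting the last letter from each of two strings does not increase their edit distance. The same holds for first letters.*

*Proof.* Let $u,v$ be strings and $a,b$ letters. By the usual recurrence (Wagner & Fischer, 1974),
$$
\mathsf{ed}(ua,vb)=\min\big\{\mathsf{ed}(u,v)+\mathbf 1_{a\ne b},\ \ \mathsf{ed}(u,vb)+1,\ \ \mathsf{ed}(ua,v)+1\big\}.
$$
Each term is at least $\mathsf{ed}(u,v)$, by the triangle inequality. For first letters, reverse both strings. □

From now on, $\sigma(x_1x_2\cdots x_{2n})=x_2\cdots x_{2n}x_1$. This permutation satisfies (1). The first inequality holds because $\sigma$ is one deletion and one insertion. For the second, write $x=uv$ and $y=u'v'$ with $|u|=|u'|=t \bmod 2n$. By Lemma 4,
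$$
\mathsf{ed}(\sigma^tx,\sigma^ty)=\mathsf{ed}(vu,v'u')\le\mathsf{ed}(v,v')+\mathsf{ed}(u,u')\le2\,\mathsf{ed}(x,y).
$$

**Lemma 5.** *For fixed $s\in\{0,1\}^m$ and uniform $x\in\{0,1\}^m$,*
$$
\Pr\big[\mathsf{ed}(x,s)\le m/100\big]\le2^{-4m/5}.
$$

*Proof.* Let $j=\lfloor m/100\rfloor$. A sequence of at most $j$ edits leaves at least $m-j$ letters untouched. So if $\mathsf{ed}(x,s)\le j$, the two strings become equal after deleting $j$ letters from each. There are $\binom mj^2$ choices of positions to delete, and each gives equality with probability $2^{j-m}$. By the binomial theorem,
$$
\sum_{i\le j}\binom mi\le100^{j}\Big(1+\frac1{100}\Big)^m\le(100e)^{m/100}\le2^{9m/100}. \tag{2}
$$
Hence the probability is at most $2^{18m/100+m/100-m}\le2^{-4m/5}$. □

### 3.3. The Edit Space Impossibility

**Construction 6.** Let $k=\lceil n/100\rceil$, and take the experts
$$
\mathsf A_0(x)=x,\qquad \mathsf A_1(x)=\sigma^kx .
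$$
For $Q\subseteq\mathcal X$ define
$$
d_Q(x)=\min_{t\in\mathbb Z,\ s\in Q}\mathsf{ed}(\sigma^tx,s),\qquad
w_Q(x)=\min\big\{k,\lceil d_Q(x)/2\rceil\big\},\qquad
\mathsf r_Q(x)=\sigma^{w_Q(x)}x,
$$
with $w_\emptyset\equiv k$. The concept class is $\mathfrak C=\{\mathsf A_0\}\cup\{\mathsf r_Q:|Q|\le q\}$.

*Proof of Theorem 2.* For nonempty $Q$, the function $d_Q$ is shift-invariant by definition and $2$-Lipschitz by (1). Since edit distances are integers, $w_Q$ is shift-invariant and $1$-Lipschitz. So are the constant functions $0$ and $k$. By Lemma 3, all concepts and both experts have bi-Lipschitz constant at most $4$.

**Upper Bound for the Influence of Beacons.** Let $|Q|\le q$. If $w_Q(x)<k$, then one of the $2n$ shifts of $x$ is within distance $2(k-1)<2n/100$ of a string in $Q$. Each shift of a uniform string is uniform. So Lemma 5 with $m=2n$ gives
$$
\Pr\big[\mathsf r_Q(x)\ne\mathsf A_1(x)\big]\le2nq\,2^{-8n/5}\le\frac{2q}{2^n}, \tag{3}
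$$
where we used $n\le2^{3n/5}$. Multiplying by the diameter $2n$ proves (i) for the target $\mathsf r_Q$. For the target $\mathsf A_0$ the optimal selector has error zero.

**Lower Bound for $\mathcal R(\mathsf C)$.** Let $q\le2^n/8$. Run the learner on the target $\mathsf A_0$, and let $Q$ be its set of queries and $\mathsf C$ its output. Since $w_Q$ vanishes on $Q$, the target $\mathsf r_Q$ gives the same answer to each successive query. It therefore leads to the same $\mathsf C$.

Write $x=uvz$ with $|u|=|v|=k$. Then $x$ begins with $u$ and $\mathsf A_1(x)$ begins with $v$, so $\mathsf{ed}(x,\mathsf A_1(x))\ge\mathsf{ed}(u,v)$ by Lemma 4. The blocks $u$ and $v$ are independent and uniform. By Lemma 5 with $m=k$, and by (3),
$$
\Pr\big[\mathsf{ed}(x,\mathsf r_Q(x))>k/100\big]\ \ge\ 1-2^{-4/5}-\frac14\ >\ \frac18 .
$$
The triangle inequality now yields
$$
\mathcal R_{\mathsf A_0}(\mathsf C)+\mathcal R_{\mathsf r_Q}(\mathsf C)\ \ge\ \mathbb E\,\mathsf{ed}\big(x,\mathsf r_Q(x)\big)\ >\ \frac{k}{800}\ \ge\ 2cn .
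$$
One of the two targets has error greater than $cn$, which proves (ii). □

**Remark (why the coins are fixed first).** This remark is not used above. It shows that Theorem 1 would be false for the expected error of a randomized learner on a target fixed in advance. The reason is the low-degree algorithm of Linial, Mansour & Nisan (1993).

Let $\mathsf r,\mathsf A_0,\mathsf A_1$ be any $5$-Lipschitz maps, and put
$$
f(x)=\mathsf{ed}(\mathsf r(x),\mathsf A_0(x))-\mathsf{ed}(\mathsf r(x),\mathsf A_1(x)).
$$
Flipping one bit changes $f$ by at most $20$. Writing $x^{\oplus i}$ for $x$ with bit $i$ flipped, Parseval's identity on the cube gives
$$
\sum_S|S|\,\hat f(S)^2=\frac14\sum_{i=1}^{2n}\mathbb E\big(f(x)-f(x^{\oplus i})\big)^2\le200n .
$$
So the coefficients with $|S|>n/50$ have total squared mass at most $10^4$. By (2), there are at most $2^{0.18n}$ other coefficients. Estimate these by empirical means over $q=\lceil2^{n/2}\rceil$ uniform queries. Each estimate is unbiased and has variance at most $4n^2/q$. The resulting polynomial $g$ satisfies $\mathbb E(f-g)^2\le10^4+o(1)$, averaging also over the queries.

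Now select $\mathsf A_1$ where $g>0$ and $\mathsf A_0$ elsewhere. At each point this loses at most $|f-g|$ against the optimal selector, so the expected excess error is at most $100+o(1)$. For the same $q$ and $\rho=\lceil\sqrt n\,\rceil$, Theorem 1 gives excess error $\Omega(n^{1/4})$.

## 4. Conclusions and Future Work

The impossibility theorem of PXY follows from two elementary properties of edit distance: truncation does not increase it, and its small balls contain few strings. Cyclic shifts turn these into a lower bound proportional to the diameter, which is the largest order possible.

As in the original construction, the optimal selector still makes a small error near the beacons. The question raised by PXY of making this error exactly zero is not addressed here. It would also be useful to determine the exact tradeoff between queries and error for randomized learners whose coins are hidden from the adversary.
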